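# LPGD Anneals Itself: Convergence at a Fixed Temperature and a Sharp Threshold for the Lower Envelope

Claude

*Autonomous unpublished manuscript*

## Abstract

Lagrangian Proximal Gradient Descent (LPGD) trains through a combinatorial solver by descending a smoothed envelope of the loss. A temperature $\tau$ sets the smoothing. A linear program, however, only sees $\tau$ relative to the scale of the predicted costs, and training changes that scale. We ask which temperature LPGD selects when $\tau$ and the learning rate $\alpha$ stay constant. We answer this for linear backbones, affine losses and streaming data with a smooth density. On the upper and average envelopes, the weight norm grows like $t^{1/3}$ for every $\tau$ and $\alpha$. If the true risk has nondegenerate critical points, the weight direction converges almost surely to one of its local minimizers. On the lower envelope, which is Blackbox Backpropagation, the same happens above an explicit threshold for $\alpha/\tau^2$, while below it the direction never converges. In the convergent regime, the cumulative excess risk is asymptotically an explicit multiple of the squared weight norm, and the averaged iterate has excess risk $O_P(T^{-2/3})$ without any schedule.

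## 1. Introduction

The solution of a linear program is piecewise constant in its cost, so a loss placed after it has no useful gradient. Paulus et al. (2024) replace the loss by a lower, upper or average *Lagrange-Moreau envelope*, whose gradient takes two solver calls to compute. In their analysis the temperature $\tau$ trades smoothness against accuracy, and they list its tuning as a limitation.

For a linear program, multiplying the cost by $\beta$ has the same effect on the envelope as dividing $\tau$ by $\beta$. With a linear backbone and weights $\theta_t$, the *effective temperature* is therefore $\tau/\|\theta_t\|$. The optimizer controls this quantity. Where does it take it?

Our main contribution is an almost sure answer, valid for every polytope and without assuming that the model is well specified. Two effects act on the norm. Sampling noise pushes the weights outward. The envelope pushes them outward if it is the upper one, inward if it is the lower one, and has no leading-order effect if it is the average. Both effects have the same order in $\|\theta\|$, so the sign of one explicit coefficient decides the outcome.

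When this coefficient is positive, the bias and the angular step size vanish together, and LPGD converges with constant hyperparameters. For the lower envelope, positivity requires a learning rate that is *large* enough. We also show that the weight norm records the regret of the run. For the average envelope, the cumulative excess risk is asymptotic to $\|\theta_T\|^2/(4\alpha)$, whatever the polytope, temperature and batch size.

## 2. Related work

The envelope updates include Direct Loss Minimization (McAllester et al., 2010) and Blackbox Backpropagation (Vlastelica et al., 2020). The consistency results we know remove the smoothing by hand and concern global empirical minimizers. McAllester & Keshet (2011) let a regularizer vanish. Huang & Gupta (2024) shrink the temperature with the sample size $T$ and obtain excess risk $O_P(T^{-1/2})$ for polytopes. They point to the optimistic bias of the lower envelope and leave the full comparison of difference schemes open. Under stronger distributional assumptions, we give such a comparison for the actual iterates at a fixed temperature.

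The dependence on the cost scale is known and is usually counteracted. Sahoo et al. (2023) project the costs, Minervini et al. (2023) adapt the perturbation, and Spitzer & Sanson (2026) regularize the costs because their scale can drift. We determine this drift and show when it leads to convergence.

Several ingredients have precedents elsewhere. Arora et al. (2019) showed that norm growth tunes the learning rate of scale-invariant losses. Kühn et al. (2026) derived a one-third law for online softmax training on teacher-generated hard labels. Their boundary-layer calculation is the closest precedent for our exponent. Here the loss is nonconvex, the labels may be noisy and misspecified, and the growth can fail. Our regret formula is a nonstationary relative of the fluctuation-dissipation relations of Yaida (2019). We use iterate averaging as in Polyak & Juditsky (1992), and noise excludes saddle points as in Pemantle (1990), although we prove both steps directly.

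## 3. Problem Setup

Let $\mathcal X\subset\mathbb R^n$ be the vertex set of a polytope, with $|\mathcal X|\ge2$. Every subset of $\{0,1\}^n$ with at least two points qualifies. The layer returns
$$x^*(c)\in\arg\min_{x\in\mathcal X}\langle c,x\rangle .$$
A sample consists of a feature matrix $M\in\mathbb R^{n\times r}$, $r\ge2$, and a loss $\ell\colon\mathcal X\to[0,1]$. The backbone predicts $c=M\theta$, and the *true risk* is
$$R(\theta)=\mathbb E\,\ell(x^*(M\theta)).$$
We write $\beta=\|\theta\|$ and $u=\theta/\beta$. The risk depends only on $u$, which lies on the unit sphere $\mathbb S$. Functions on $\mathbb S$ are extended to $\mathbb R^r\setminus\{0\}$ as constants along rays, and derivatives refer to this extension.

**Assumption 3.1.** Given $\ell$, the matrix $M$ has a density $p(\cdot\mid\ell)$ that is supported in a fixed ball, has $C^3$ norm bounded independently of $\ell$, and is positive at $0$. With positive probability, $\ell$ is not constant on $\mathcal X$.

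This assumption is in force except in Propositions 5.1 and 5.6. The next one is used only where stated.

**Assumption 3.2.** Every critical point of $R$ on $\mathbb S$ has a nonsingular Hessian on the tangent space.

## 4. Background: Lagrange-Moreau Envelopes

For $s\in\mathbb R$, let $x_s(c)$ minimize $\langle c,x\rangle+s\ell(x)$ over $\mathcal X$, and let $\mathcal L_s^*(c)$ be the minimum. Ties are broken by a fixed measurable rule depending on $(c,s,\ell)$. For $a\le0\le b$ with $a<b$, set
$$\ell_{a,b}(c)=\frac{\mathcal L_b^*(c)-\mathcal L_a^*(c)}{b-a},\qquad G(\theta)=\frac{M^\top\big(x_b(M\theta)-x_a(M\theta)\big)}{b-a}.$$
Away from ties, $G$ is the gradient of $\theta\mapsto\ell_{a,b}(M\theta)$. The lower, average and upper envelopes correspond to $(a,b)=(0,\tau)$, $(-\tau,\tau)$ and $(-\tau,0)$.

Starting from a fixed $\theta_0\ne0$, we run
$$\theta_{t+1}=\theta_t+\Delta_t,\qquad \Delta_t=-\frac\alpha m\sum_{i=1}^mG_{t,i}(\theta_t),\tag{1}$$
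with $m$ fresh independent samples per step and constant $a,b,\alpha,m$. For affine losses, such as the Hamming loss or the regret under a true cost vector, (1) is LPGD. For other losses it is the Lagrangian Proximal Point Method of Paulus et al. (2024), which does not linearize the loss. Our results cover both.

## 5. Method Analysis

All proofs are in Appendix B.

### 5.1. Annealing Coefficient

The envelopes already differ in the radial component of a single update.

**Proposition 5.1.** *For all $\theta$, $M$ and $\ell$,*
$$\frac a{b-a}\le\langle\theta,G(\theta)\rangle\le\frac b{b-a}.$$

Thus lower steps point inward and upper steps point outward. In both cases, the step also adds $\|\Delta_t\|^2$ to the squared norm.

For large $\beta$, only samples close to a tie produce an update. Orient each edge $\{x,x'\}$ of the polytope arbitrarily and put $e=x'-x$. Its *wall* $W\subset e^\perp$ is the cone of costs for which both $x$ and $x'$ are optimal. Decompose $M=cu^\top+N$ with $Nu=0$. We define a measure $\nu_u$ on pairs $(\delta,\psi)\in\mathbb R\times u^\perp$ by
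$$\int F\,d\nu_u=\sum_{\{x,x'\}}\frac1{\|e\|}\,\mathbb E\int_W\int_{Nu=0}F\big(\ell(x')-\ell(x),\,N^\top e\big)\,p(cu^\top+N\mid\ell)\,dN\,dc,$$
where $dc$ is the $(n-1)$-dimensional measure on $W$. Here $\delta$ is the jump of the loss across the wall and $\psi=M^\top e$ is the jump of the features. Let
$$A(u)=\int\delta^2\,d\nu_u,\qquad B(u)=\int|\delta|\,\|\psi\|^2\,d\nu_u,\qquad \Gamma(u)=\frac{\alpha^2}{m(b-a)}\int|\delta|\,\psi\psi^\top d\nu_u .$$
The *annealing coefficient* is $\kappa(u)=\operatorname{tr}\Gamma(u)-\alpha(a+b)A(u)$. For the three envelopes,
$$\kappa_{\rm lower}=\frac{\alpha^2B}{m\tau}-\alpha\tau A,\qquad \kappa_{\rm average}=\frac{\alpha^2B}{2m\tau},\qquad \kappa_{\rm upper}=\frac{\alpha^2B}{m\tau}+\alpha\tau A .$$

**Proposition 5.2.** *The functions $A,B,\Gamma$ are continuous, $A$ and $B$ are positive, and $\Gamma(u)$ is positive definite on $u^\perp$. The risk is $C^3$, and $\nabla R(u)=-\int\delta\psi\,d\nu_u$. Uniformly in $u$ as $\beta\to\infty$, a step $\Delta$ from $\theta=\beta u$ satisfies*
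$$\mathbb P(\Delta\ne0)=O(\beta^{-1}),\qquad \mathbb E\Delta=-\frac\alpha\beta\nabla R(u)+O(\beta^{-2}),$$
$$\mathbb E\Delta\Delta^\top=\frac{\Gamma(u)}\beta+O(\beta^{-2}),\qquad \mathbb E\big[\|\theta+\Delta\|^2-\beta^2\big]=\frac{\kappa(u)}\beta+O(\beta^{-2}).$$

### 5.2. Convergence

The first theorem applies to the upper and average envelopes for all hyperparameters.

**Theorem 5.3.** *Suppose that $\kappa>0$ on $\mathbb S$. Almost surely,*
$$\tfrac32\min\kappa\le\liminf_{t\to\infty}\frac{\beta_t^3}t\le\limsup_{t\to\infty}\frac{\beta_t^3}t\le\tfrac32\max\kappa,\qquad \frac1T\sum_{t<T}\|\nabla R(u_t)\|^2=O(T^{-1/3}).$$

For the lower envelope, $\kappa$ can change sign on the sphere. Only its values at local minimizers matter.

**Theorem 5.4.** *Let Assumption 3.2 hold, and suppose that $\kappa\ne0$ at every local minimizer of $R$.*

1. *If $\kappa>0$ at some local minimizer, then almost surely $u_t$ converges to a local minimizer $u_\infty$ with $\kappa(u_\infty)>0$, and*
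$$\|\theta_t\|\sim\big(\tfrac32\kappa(u_\infty)\,t\big)^{1/3}.$$
*Every such minimizer is the limit with positive probability.*
2. *Otherwise, almost surely $\theta_t$ returns to a fixed ball infinitely often and $(u_t)$ is dense in $\mathbb S$. Moreover, $\liminf_T\frac1T\sum_{t<T}\mathbb P(u_t\in U)>0$ for every nonempty open $U\subset\mathbb S$. In particular, the expected cumulative excess risk over $\min R$ grows linearly.*

The upper and average envelopes always fall under the first case. Apart from finitely many values of $\alpha/(m\tau^2)$, the lower envelope converges if and only if
$$\frac\alpha{m\tau^2}>\min\Big\{\frac{A(u^*)}{B(u^*)}:\ u^*\text{ is a local minimizer of }R\Big\}.\tag{2}$$
Lowering the learning rate or enlarging the batch can therefore destroy convergence.

**Example 1 (Binary Classification).** Take $\mathcal X=\{0,1\}$, $M=z^\top$ and $\ell(x)=|x-y|$ with $y\in\{0,1\}$. The lower update is a perceptron that ignores mistakes with $|\langle z,\theta\rangle|>\tau$, a hard-window relative of the thermal perceptron (Frean, 1992). Since $|\delta|=1$, condition (2) says that
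$$\alpha\,\mathbb E\big[\|z\|^2\ \big|\ \langle z,u^*\rangle=0\big]>m\tau^2$$
at some local minimizer $u^*$.

**Example 2 (Well-Specified Costs).** Suppose that $\mathbb E[\ell(x')-\ell(x)\mid M]=\lambda\langle Mu^*,x'-x\rangle$ for some $\lambda>0$ and $u^*\in\mathbb S$. No symmetry of the noise is required. By continuity of the densities, this identity can be used on the walls. Proposition 5.2 then gives $\nabla R(u)=-\lambda Q(u)u^*$, where $Q(u)=\int\psi\psi^\top d\nu_u$ is continuous and positive semidefinite with kernel $\mathbb Ru$.

Hence the only critical points are $\pm u^*$, with Hessians $\pm\lambda Q(\pm u^*)$. Assumption 3.2 holds, and the upper and average envelopes converge to the Bayes-optimal rule from every initialization. An instance is Example 1 with $\mathbb P(y=1\mid z)=\frac12-\frac\lambda2\langle z,u^*\rangle$ and $\lambda$ small.

### 5.3. Regret and Averaging

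**Theorem 5.5.** *In the first case of Theorem 5.4, almost surely*
$$\sum_{t<T}\big(R(\theta_t)-R(u_\infty)\big)\sim\frac{\operatorname{tr}\Gamma(u_\infty)}{\kappa(u_\infty)}\cdot\frac{\|\theta_T\|^2}{4\alpha}=\Theta(T^{2/3}).\tag{3}$$
*The average $\bar u_T=\frac1T\sum_{t<T}u_t$ satisfies*
$$\|\bar u_T-u_\infty\|=O_P(T^{-1/3}),\qquad R(\bar u_T)-R(u_\infty)=O_P(T^{-2/3}).$$

With $\omega=m\tau^2A(u_\infty)/(\alpha B(u_\infty))$, the first factor in (3) equals $1/(1-\omega)$, $1$ and $1/(1+\omega)$ for the lower, average and upper envelope. For the average envelope, the regret can thus be read off the weights without knowing the optimal risk.

In binary classification, $T^{-1/3}$ is also the convergence rate of the exact minimizer of the empirical 0–1 loss (Kim & Pollard, 1990). Averaged LPGD reaches this rate in one pass, with two solver calls per sample.

### 5.4. Finite Datasets

Unbounded growth requires fresh samples.

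**Proposition 5.6.** *If the samples in (1) come from a finite set, in any order, then $(\theta_t)$ is bounded. On the upper envelope, only finitely many steps are nonzero.*

## 6. Conclusion

On a linear program, the choice of envelope also selects an annealing schedule. The upper and average envelopes cool at the rate $t^{-1/3}$ and converge to local minimizers of the true risk. The lower envelope does so only when sampling noise outweighs its inward pull, and (2) locates the transition. A fixed temperature therefore need not leave a permanent bias.

## References

- Arora, S., Li, Z., and Lyu, K. Theoretical analysis of auto rate-tuning by batch normalization. *ICLR*, 2019.
- Block, H. D. and Levin, S. A. On the boundedness of an iterative procedure for solving a system of linear inequalities. *Proc. AMS*, 26, 1970.
- Frean, M. A "thermal" perceptron learning rule. *Neural Computation*, 4, 1992.
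- Horowitz, J. L. A smoothed maximum score estimator for the binary response model. *Econometrica*, 60, 1992.
- Huang, M. and Gupta, V. Decision-focused learning with directional gradients. *NeurIPS*, 2024.
- Kim, J. and Pollard, D. Cube root asymptotics. *Ann. Statist.*, 18, 1990.
- Kühn, M., Thelge, Y., and Rosenow, B. A boundary-layer mechanism for one-third scaling in online softmax classification. arXiv:2605.22341, 2026.
- McAllester, D., Hazan, T., and Keshet, J. Direct loss minimization for structured prediction. *NeurIPS*, 2010.
- McAllester, D. and Keshet, J. Generalization bounds and consistency for latent structural probit and ramp loss. *NeurIPS*, 2011.
- Minervini, P., Franceschi, L., and Niepert, M. Adaptive perturbation-based gradient estimation for discrete latent variable models. *AAAI*, 2023.
- Paulus, A., Martius, G., and Musil, V. LPGD: A general framework for backpropagation through embedded optimization layers. *ICML*, 2024.
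- Pemantle, R. Nonconvergence to unstable points in urn models and stochastic approximations. *Ann. Probab.*, 18, 1990.
- Polyak, B. T. and Juditsky, A. B. Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.*, 30, 1992.
- Sahoo, S. S., Paulus, A., Vlastelica, M., Musil, V., Kuleshov, V., and Martius, G. Backpropagation through combinatorial algorithms: Identity with projection works. *ICLR*, 2023.
- Spitzer, V. and Sanson, F. Managing solution stability in decision-focused learning with cost regularization. arXiv:2601.21883, 2026.
- Vlastelica, M., Paulus, A., Musil, V., Martius, G., and Rolínek, M. Differentiation of blackbox combinatorial solvers. *ICLR*, 2020.
- Yaida, S. Fluctuation-dissipation relations for stochastic gradient descent. *ICLR*, 2019.

## A. Limitations

We analyze plain stochastic gradient descent with a linear backbone. Assumption 3.1 excludes constant features and feature matrices confined to a subspace. We do not treat linearized updates for non-affine losses, or the critical case in which $\kappa$ vanishes at a local minimizer.

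The results are asymptotic, and their constants depend on the dimension and the polytope. In a misspecified model, the limit may be only a local minimizer. We do not claim minimax optimality, since tuned smoothing can beat the cube-root rate under additional regularity (Horowitz, 1992). We report no experiments.

## B. Proofs

Throughout, $C$ and $\gamma$ denote large and small positive constants that may change from line to line. The *drift* of a function is its expected one-step increment given the current state. We use three standard facts.

- **(S)** If a stopped process is bounded below and has drift at most $-D_t\le0$, then it converges almost surely, and $\mathbb E\sum D_t$ is at most its initial height above the lower bound.
- **(M)** A square-integrable martingale $Z$ with predictable variation $\langle Z\rangle$ satisfies $Z_T=o(\langle Z\rangle_T^{2/3})+O(1)$ almost surely.
- **(Z)** For a Markov chain, a shift-invariant event whose probability is at least $\gamma$ from every state holds almost surely. A set hit with probability at least $\gamma$ from every state is almost surely hit infinitely often. Both statements follow from Lévy's zero–one law.

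### B.1. One-Step Estimates

**Proof of Proposition 5.1.** Put $c=M\theta$ and $D=\ell(x_a)-\ell(x_b)$. Optimality of $x_a$ and $x_b$ gives
$$aD\le\langle c,x_b-x_a\rangle\le bD .$$
Hence $D\in[0,1]$, and the claim follows from $a\le0\le b$. ∎

Since $M$ is bounded, Proposition 5.1 implies
$$\|\Delta_t\|\le C,\qquad|\beta_{t+1}^2-\beta_t^2|\le C,\qquad\beta_t^2\le\beta_0^2+Ct.\tag{4}$$
Also, $\theta_t\ne0$ almost surely. Indeed, given the costs and losses of a batch, either the step is zero or its component in $u^\perp$ has a density.

**Proof of Proposition 5.2.** *Regularity.* Continuity of $A,B,\Gamma$ follows by dominated convergence, using a locally continuous orthonormal frame of $u^\perp$. The graph of the polytope is connected, so some edge has $\delta\ne0$ with positive probability. Its wall is an $(n-1)$-dimensional cone, and $p(\cdot\mid\ell)>0$ near $0$. This proves the positivity claims.

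For $\theta$ near $\theta'\neq0$, let $J=I+(\theta-\theta')\theta'^\top/\|\theta'\|^2$, so that $J\theta'=\theta$. Substituting $M'=MJ$ gives
$$R(\theta)=\mathbb E\int\ell(x^*(M'\theta'))\,p(M'J^{-1}\mid\ell)\,|\det J|^{-n}\,dM',$$
which is $C^3$ in $\theta$.

*Reduction to one wall.* In this proof put $c=Mu$ and $h=\max(-a,b)/\beta$. Let $S_h(c)$ be the set of vertices whose cost is within $h$ of the minimum. Both $x_a(\beta c)$ and $x_b(\beta c)$ lie in $S_h(c)$, so $G=0$ if $|S_h(c)|=1$. Given $\ell$, the vector $c$ has a uniformly bounded density with bounded support. Hence $\mathbb P(|S_h|\ge2)=O(h)$. No three vertices are collinear, so $|S_h|\ge3$ confines $c$ to two nonparallel slabs, and $\mathbb P(|S_h|\ge3)=O(h^2)$.

If $S_h(c)=\{x,x'\}$, these vertices are adjacent. Either they span the optimal face, or the worse one has a strictly better neighbor, which must be the other. Write $c=c_0+ze/\|e\|^2$ with $c_0\perp e$. We compare the event $S_h(c)=\{x,x'\}$ with the prism $\{c_0\in W,\ |z|\le h\}$.

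Both events imply $|z|\le h$, so passing between $c_0$ and $c$ changes all cost differences by at most $Ch$. If $S_h(c)=\{x,x'\}$ but $c_0\notin W$, a third vertex beats $x$ at $c_0$ and therefore lies in $S_{Ch}(c)$. If $c$ is in the prism, then $x,x'\in S_{Ch}(c)$, and $S_h(c)=\{x,x'\}$ unless $S_{Ch}(c)$ contains a third vertex. The two events thus differ by probability $O(h^2)$.

*Integration across a wall.* On $S_h(c)=\{x,x'\}$, outside ties, we have $x_b-x_a=e\,\varphi(\beta z)$, where
$$\varphi(y)=\mathbf 1\{y<-b\delta\}-\mathbf 1\{y<-a\delta\}.$$
This function is supported in $|y|\le\beta h$ and satisfies
$$\int\varphi=-(b-a)\delta,\qquad\int y\,\varphi(y)\,dy=\tfrac12(b^2-a^2)\delta^2,\qquad\int\varphi^2=(b-a)|\delta|.$$
Moreover,
$$G=\frac{(N^\top e+zu)\,\varphi(\beta z)}{b-a},\qquad\langle\theta,G\rangle=\frac{\beta z\,\varphi(\beta z)}{b-a}.$$
These expressions are bounded, so we may integrate them over the prisms with error $O(h^2)$. The volume element is $dc_0\,dz/\|e\|$. Setting $z=0$ in the density and in $N^\top e+zu$ costs another $O(h^2)$. Up to errors $O(\beta^{-2})$, we obtain
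$$\mathbb EG=-\frac1\beta\int\delta\psi\,d\nu_u,\qquad\mathbb E\langle\theta,G\rangle=\frac{a+b}{2\beta}A(u),\qquad\mathbb EGG^\top=\frac1{\beta(b-a)}\int|\delta|\psi\psi^\top d\nu_u .$$

*Identification of the gradient.* Ties have probability zero, so $F(\theta)=\mathbb E\ell_{a,b}(M\theta)$ has gradient $\mathbb EG$. The envelope takes values in $[0,1]$ and equals the true loss when $|S_h|=1$. Hence $F(\lambda\theta)\to R(\theta)$ as $\lambda\to\infty$. The gradients $\lambda\,\mathbb EG(\lambda\theta)$ converge locally uniformly to $-\|\theta\|^{-1}\int\delta\psi\,d\nu_u$, which is therefore $\nabla R(\theta)$.

Finally, products of two different samples in a batch contribute $O(\beta^{-2})$ to $\mathbb E\Delta\Delta^\top$. Together with $\|\theta+\Delta\|^2-\beta^2=2\langle\theta,\Delta\rangle+\|\Delta\|^2$, this gives the stated estimates. ∎

**Lemma B.1.** *Let $f\in C^3(\mathbb S)$, $k\in\mathbb R$ and $V(\theta)=\beta^kf(u)$. For large $\beta$, the drift of $V$ is*
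$$\beta^{k-3}\Big(-\alpha\beta\langle\nabla f,\nabla R\rangle+\tfrac12\operatorname{tr}(\Gamma\nabla^2f)+\tfrac k2\kappa f+O\big(\|\nabla f\|+\beta^{-1}\big)\Big),\tag{5}$$
*with all functions evaluated at $u$. The increment of $V$ has second moment at most $C\beta^{2k-3}(\|\nabla f\|^2+\beta^{-2})$.*

*Proof.* Mark values after the step by $+$. By homogeneity and (4),
$$f_+-f=\beta^{-1}\langle\nabla f,\Delta\rangle+\tfrac12\beta^{-2}\Delta^\top\nabla^2f\,\Delta+O(\beta^{-3})\mathbf 1_{\Delta\ne0},$$
$$\beta_+^k-\beta^k=\tfrac k2\beta^{k-2}(\beta_+^2-\beta^2)+O(\beta^{k-4})\mathbf 1_{\Delta\ne0}.$$
The product of these increments is $O(\beta^{k-3})\mathbf 1_{\Delta\ne0}$. Taking expectations with Proposition 5.2 gives (5). The second claim follows from $|V_+-V|\le C\beta^{k-1}(\|\nabla f\|+\beta^{-1})\mathbf 1_{\Delta\ne0}$. ∎

**Lemma B.2.** *We have $\mathbb E\beta_t^3\le C(1+t)$. Almost surely on $\{\beta_t\to\infty\}$,*
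$$\beta_T^3=\tfrac32\sum_{t<T}\kappa(u_t)+o(T).$$

*Proof.* Take $k=3$ and $f=1$. The drift is bounded, and equals $\frac32\kappa+O(1/\beta)$ for large $\beta$. The conditional variance is at most $C(1+\beta_t)\le C\sqrt{1+t}$. By (M), the martingale part is $o(T)$. ∎

### B.2. Leaving Bounded Sets

**Lemma B.3.** *For every $\bar\beta\ge1$ and nonempty open $U\subset\mathbb S$, there are $j\in\mathbb N$ and $\gamma>0$ such that*
$$\mathbb P(u_j\in U,\ \beta_j\ge\bar\beta)\ge\gamma\qquad\text{whenever }0<\beta_0\le\bar\beta.$$

*Proof.* We first show that there is $s_0>0$ with the following property. For all $\varepsilon>0$ and $b_0<\infty$, the probability $\mathbb P(\|\Delta-v\|<\varepsilon)$ is bounded away from zero uniformly over $0<\beta\le b_0$ and $v\perp\theta$ with $\|v\|\le s_0$.

Choose a set of losses of positive probability on which $\max\ell-\min\ell\ge\gamma$ and $p(\cdot\mid\ell)\ge\gamma$ on a fixed ball around $0$. Write $M=\zeta u^\top+N$ with $Nu=0$, so that the cost is $\beta\zeta$. Restrict $\zeta$ to a small ball around $0$. If $a=0$, also restrict it to the open cone in which a chosen maximizer of $\ell$ is the unique optimal vertex. If $b=0$, do the same with a minimizer of $\ell$. Only finitely many cones occur.

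In all cases,
$$\ell(x_b)\le\min\ell+Cb_0\|\zeta\|,\qquad\ell(x_a)\ge\max\ell-Cb_0\|\zeta\| .$$
Thus $d=x_b-x_a\ne0$ for small $\zeta$, and $d$ does not depend on $N$. Put
$$N_0=-\frac{b-a}{\alpha\|d\|^2}\,dv^\top .$$
For small $s_0$, this matrix lies in the concentric ball of half the radius. If $\zeta$ and $N-N_0$ are small enough, then $\|-\alpha G-v\|<\varepsilon$. This event has probability bounded below, and we can require it of all $m$ samples.

Now choose $v$ at each step as a function of the current state. An exact orthogonal step of length $s_0$ adds $s_0^2$ to $\beta^2$, so a fixed number of steps gives $\beta\ge\bar\beta+1$. Each later step can rotate $u$ toward a chosen point of $U$ by any angle up to $\arctan(s_0/\beta)$, without decreasing $\beta$. Since $\beta$ grows at most linearly, these bounds have a divergent sum. A fixed number of further steps therefore reaches the chosen point.

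An error of size $\varepsilon$ changes $\beta^2$ by at most $C\varepsilon$ per step. Once $\beta\ge1$, it also changes the angle by at most $C\varepsilon$ per step. Taking $\varepsilon$ small proves the lemma. ∎

**Proof of Theorem 5.3.** By (5) with $k=-1$ and $f=1$, the drift of $1/\beta$ is at most $-\gamma\beta^{-4}$ for $\beta\ge\beta_*$, where $\beta_*$ is large. From $\beta\ge2\beta_*$, optional stopping shows that the norm falls below $\beta_*$ with probability at most $1/2$. If it never does, (S) gives $\sum\beta_t^{-4}<\infty$, so $\beta_t\to\infty$. Lemma B.3 and (Z) now show that $\beta_t\to\infty$ almost surely. Lemma B.2 gives the bounds on $\beta_t^3/t$.

Next take $V=\beta^2R(u)$ and $S_T=\sum_{t<T}\|\nabla R(u_t)\|^2$. The drift of $V$ is $-\alpha\|\nabla R\|^2+O(1/\beta)$. Summing gives
$$\alpha S_T\le O(T^{2/3})+Z_T,$$
where $Z$ is the martingale part. By Lemma B.1, $\langle Z\rangle_T=O(T^{1/3}S_T+T^{2/3})$. Young's inequality gives
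$$(T^{1/3}S_T+T^{2/3})^{2/3}\le C(S_T+T^{2/3}).\tag{6}$$
By (M), $Z_T=o(S_T+T^{2/3})$, and hence $S_T=O(T^{2/3})$. ∎

### B.3. The Dichotomy

Assume the hypotheses of Theorem 5.4. There are finitely many critical points. At a critical point $u^*$, the Hessian $H=\nabla^2R(u^*)$ satisfies $Hu^*=0$ by homogeneity. With $\varrho=\|u-u^*\|$,
$$\nabla R(u)=H(u-u^*)+O(\varrho^2).$$
At a local minimizer, the function $f_*(u)=1-\langle u,u^*\rangle=\varrho^2/2$ therefore satisfies
$$\langle\nabla f_*,\nabla R\rangle=\langle u-u^*,\nabla R(u)\rangle=(2+o(1))\big(R(u)-R(u^*)\big)\ge\gamma f_*\tag{7}$$
as $u\to u^*$.

**Lemma B.4.** *There are $\beta_*$ and a neighborhood $U(u^*)$ of each local minimizer with the following property. Start with $u\in U(u^*)$ and $\beta\ge4\beta_*$. Then, with probability at least $1/2$:*

- *if $\kappa(u^*)>0$, we have $u_t\to u^*$ and $\beta_t^3/t\to\frac32\kappa(u^*)$;*
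- *if $\kappa(u^*)<0$, we have $\beta_t<\beta_*$ for some $t$.*

*Proof.* Choose $\varepsilon$ so that, on $\{f_*\le\varepsilon\}$, the lower bound in (7) holds and $\kappa$ does not vanish. The first two derivatives of $f_*^2$ are $O(f_*)$. By (5), the drift of $f_*^2$ on this set is at most
$$-2\gamma\beta^{-2}f_*^2+C\beta^{-3}f_*+C\beta^{-4}\le-\gamma\beta^{-2}f_*^2+C'\beta^{-4}.$$
Put $Y=f_*^2\pm K/\beta$, with the sign of $\kappa(u^*)$. For $K$ and then $\beta_*$ large, the drift of $Y$ is at most
$$-\gamma\beta^{-2}f_*^2-\beta^{-4}\qquad\text{on }\mathcal D=\{f_*\le\varepsilon,\ \beta\ge\beta_*\}.$$
We also require that $K/\beta_*\le\varepsilon^2/16$ and that all steps are shorter than $\beta_*/2$. Let $U(u^*)=\{f_*^2<K/(4\beta_*)\}$, and stop on leaving $\mathcal D$.

Suppose the chain never leaves. By (S), $Y_t$ converges, $\sum\beta_t^{-4}<\infty$ and $\sum\beta_t^{-2}f_*(u_t)^2<\infty$. Thus $\beta_t\to\infty$ and $f_*(u_t)$ converges. The limit is zero, because $\sum\beta_t^{-2}=\infty$ by (4). Lemma B.2 gives $\beta_t^3/t\to\frac32\kappa(u^*)$.

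If $\kappa(u^*)>0$, then $Y\ge0$, initially $Y\le K/(2\beta_*)$, and at an exit $Y\ge K/\beta_*$. The exit probability is at most $1/2$.

If $\kappa(u^*)<0$, the limit above is impossible, so the chain exits almost surely. The stopped process $Y+2K/\beta_*$ is nonnegative and starts below $\varepsilon^2/2$. It is at least $\varepsilon^2$ at an exit with $f_*>\varepsilon$. Such an exit has probability at most $1/2$, and every other exit has $\beta<\beta_*$. ∎

The next lemma modifies the risk so that noise decreases it at saddle points and maxima.

**Lemma B.5.** *For every $L>0$ there is $f\in C^3(\mathbb S)$ such that:*

1. *$|f|\le2$, and $f=R$ near every local minimizer;*
2. *$\langle\nabla f,\nabla R\rangle\ge\frac12\|\nabla R\|^2$ everywhere;*
3. *$\nabla f=0$ and $\operatorname{tr}(\Gamma\nabla^2f)\le-L$ at every other critical point of $R$.*

*Proof.* At such a point $u^*$, choose a unit vector $v\perp u^*$ with $Hv=-\lambda v$ and $\lambda>0$. Since $v^\top\Gamma(u^*)v>0$, there is $K>0$ with
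$$\operatorname{tr}\big(\Gamma(u^*)(H-2Kvv^\top)\big)\le-L.$$
Let $\chi_0$ be a smooth step function from $0$ on $(-\infty,0]$ to $1$ on $[1,\infty)$, with $0\le\chi_0'\le2$. Put
$$q(u)=\langle u,v\rangle^2,\qquad\chi(u)=\chi_0\big(\varepsilon\log(\varepsilon/\varrho)\big).$$
Then $\chi=1$ near $u^*$, $\chi=0$ for $\varrho\ge\varepsilon$, and $\|\nabla\chi\|\le2\varepsilon/\varrho$. Define $f=R-K\chi q$ near each such point and $f=R$ elsewhere.

We have $q\le\varrho^2$ and $\langle\nabla q,\nabla R\rangle=-2\lambda q+O(\varrho^3)$. Hence, for $\varrho\le\varepsilon$,
$$\langle\nabla f,\nabla R\rangle\ge\|\nabla R\|^2-CK\varepsilon\varrho^2 .$$
Since $\|\nabla R\|\ge\gamma\varrho$, a small $\varepsilon$ gives the first two claims. The third follows from $\nabla^2f(u^*)=H-2Kvv^\top$. ∎

**Lemma B.6.** *Let $U$ be an open set containing all local minimizers, and let $\beta'>0$. From every state with sufficiently large norm, the chain reaches $\{u\in U,\ \beta\ge\beta'\}$ with probability at least $1/2$.*

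*Proof.* Take $f$ from Lemma B.5 with $L=1$ and apply (5) with $k=0$. Near the critical points outside $U$, the first term is nonpositive and the trace term dominates the error. Away from all critical points, the first term dominates. After enlarging $\beta'$, the drift of $f$ is thus at most $-\gamma\beta^{-3}$ for $u\notin U$ and $\beta\ge\beta'$.

Let $\sigma$ be the first time that $u_t\in U$ or $\beta_t<\beta'$. By (S), $\mathbb E\sum_{t<\sigma}\beta_t^{-3}\le C$. By (4) and Proposition 5.2, the conditional mean of $|\log\beta_{t+1}-\log\beta_t|$ is at most $C\beta_t^{-3}$. Therefore
$$\mathbb E\sum_{t<\sigma}|\log\beta_{t+1}-\log\beta_t|\le C_0,$$
with $C_0$ independent of the initial state.

In particular, $\beta_t$ is almost surely bounded before $\sigma$. Since $\sum_{t<\sigma}\beta_t^{-3}<\infty$, this forces $\sigma<\infty$. By Markov's inequality, $\beta_\sigma\ge\beta_0\exp(-2C_0)$ with probability at least $1/2$. If $\beta_0\ge\beta'\exp(2C_0)$, this event implies $\beta_\sigma\ge\beta'$ and $u_\sigma\in U$. ∎

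**Proof of Theorem 5.4.** *Case 1.* Let $\mathcal E$ be the shift-invariant event that $u_t$ converges to a local minimizer with $\kappa>0$ and that $\beta_t^3/t\to\frac32\kappa(u_\infty)$.

By Lemmas B.6 and B.4, there is $\bar\beta\ge4\beta_*$ such that the following holds from every state with $\beta\ge\bar\beta$. With probability at least $1/4$, either $\mathcal E$ occurs or the norm falls below $\beta_*$. From every state with $\beta\le\bar\beta$, Lemmas B.3 and B.4 give $\mathbb P(\mathcal E)\ge\gamma$.

The strong Markov property now gives $\mathbb P(\mathcal E)\ge\gamma/4$ from every state, and (Z) gives $\mathbb P(\mathcal E)=1$. Applying Lemmas B.3 and B.4 to a prescribed minimizer with $\kappa>0$ shows that it is the limit with positive probability.

*Case 2.* Let $V=\beta^3g(u)$, where $g=1+\varepsilon f$, $f$ comes from Lemma B.5, and $\varepsilon\le1/4$. Then $g\in[\frac12,\frac32]$. We arrange that
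$$\tfrac\varepsilon2\operatorname{tr}(\Gamma\nabla^2f)+\tfrac32\kappa g<0$$
at every critical point. At the local minimizers, $\kappa<0$ and $f=R$, so this holds for small $\varepsilon$ regardless of $L$. We then take $L$ large enough for the other critical points.

By (5), the drift of $V$ is at most $-\gamma$ for $\beta\ge\bar\beta$, if $\bar\beta$ is large. For $\beta<\bar\beta$, it is at most $C$. Since $V\ge0$, (S) shows that the chain enters $\{\beta<\bar\beta\}$ almost surely from every state, and hence infinitely often. Summing the drift bounds gives
$$\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb P(\beta_t<\bar\beta)\ge\frac\gamma{\gamma+C}.$$
Lemma B.3 transfers this positive frequency to every nonempty open $U$. With (Z), it also shows that each set in a countable base of $\mathbb S$ is visited infinitely often. Since $R$ is not constant, choosing $U=\{R>\min R+\gamma\}$ with $\gamma$ small proves the last claim. ∎

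### B.4. Regret, Averaging and Finite Datasets

**Proof of Theorem 5.5.** There are finitely many possible limits, so we may work on $\{u_\infty=u^*\}$. Write $\kappa_*=\kappa(u^*)$, $\Gamma_*=\Gamma(u^*)$ and $S_T=\sum_{t<T}(R(u_t)-R(u^*))$. The summands are eventually nonnegative, and the growth law gives
$$\sum_{t<T}\beta_t^{-1}\sim\beta_T^2/\kappa_* .\tag{8}$$

Take $V=\beta^2f_*$. We have $\nabla^2f_*(u^*)=I-u^*u^{*\top}$ and $\Gamma_*u^*=0$. By (5) and (7), the drift along the trajectory is
$$-(2\alpha+o(1))\big(R(u_t)-R(u^*)\big)+\big(\tfrac12\operatorname{tr}\Gamma_*+o(1)\big)\beta_t^{-1}.$$
Eventually $\|\nabla f_*(u_t)\|^2\le C(R(u_t)-R(u^*))$. By Lemma B.1, (6) and (M), the martingale part is $o(|S_T|+T^{2/3})$. Moreover, $V(\theta_T)=o(\beta_T^2)$. Summing and using (8), we get
$$(2\alpha+o(1))S_T=\Big(\frac{\operatorname{tr}\Gamma_*}{2\kappa_*}+o(1)\Big)\beta_T^2 .$$
This is (3). It also implies $\sum_{t<T}\|u_t-u^*\|^2=O(T^{2/3})$.

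Next fix $v\perp u^*$ and take $V=\beta^2\langle u,v\rangle$. By (5), its drift is
$$-\alpha\langle Hv,u\rangle+O\big(\|u-u^*\|^2+\beta^{-1}\big).$$
The summed errors and $V(\theta_T)$ are almost surely $O(T^{2/3})$. By Lemmas B.1 and B.2, the martingale part satisfies
$$\mathbb EZ_T^2\le C\sum_{t<T}(1+\mathbb E\beta_t)\le CT^{4/3}.$$
Consequently, $\langle Hv,\bar u_T\rangle=O_P(T^{-1/3})$. The Hessian is invertible on $u^{*\perp}$, so the tangential part of $\bar u_T$ is $O_P(T^{-1/3})$. The radial error is
$$1-\langle\bar u_T,u^*\rangle=\frac1{2T}\sum_{t<T}\|u_t-u^*\|^2=O(T^{-1/3}).$$
This proves the bound on $\|\bar u_T-u^*\|$. The risk bound follows from $\nabla R(u^*)=0$ and Taylor's theorem. ∎

**Proof of Proposition 5.6.** We use the perceptron cycling theorem (Block & Levin, 1970): a sequence $(w_t)$ is bounded if its increments lie in a finite set and $\langle w_t,w_{t+1}-w_t\rangle\le0$ for all $t$.

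Our increments lie in a finite set, and Proposition 5.1 gives $\langle\theta_t,\Delta_t\rangle\le\alpha$. Lift $\theta_t$ to $(\theta_t,-1)$, and split each step into $(\Delta_t/2,K)$ followed by $(\Delta_t/2,-K)$. The two inner products with the current point are at most
$$\frac\alpha2-K\qquad\text{and}\qquad\frac\alpha2+\frac{\|\Delta_t\|^2}4-K(K-1).$$
Both are negative for a large fixed $K$, so $(\theta_t)$ is bounded.

On the upper envelope, $\langle\theta_t,\Delta_t\rangle\ge0$. Every nonzero step then increases $\beta_t^2$ by at least a fixed positive amount, so there can be only finitely many. ∎
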